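# Cooperating with an Ad Hoc Teammate That Does Not Forget Silently

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study repeated play with a finite-state teammate whose features and policy are unknown, and who cannot be reset. In general, learning to cooperate then takes exponentially many rounds. We show that polynomially many suffice if the teammate does not forget silently, in either of two senses. For a Markovian teammate, we require only that states which can merge be distinguishable by random play. For a teammate with privately randomized state (a POMDP), we require that a fixed fraction of any difference between state distributions either show in the play or remain in the state. In both cases, what the teammate keeps may be arbitrarily hard to observe.

Told which condition holds, our algorithm LCU comes within $\epsilon$ of the best return that an $H$-round strategy can guarantee from every state. In matrix games it can be made parameter-free and safe. Superpolynomial lower bounds show that the first condition tolerates neither a single exception nor private randomization. Our bounds count rounds of play; LCU is not computationally efficient.

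**Keywords:** Ad hoc teamwork, Partial observability, Sample complexity

## 1. INTRODUCTION

An agent in an Ad hoc team has to work with partners that someone else designed [18]. Chakraborty and Stone [3] modeled such a partner as a *Markovian teammate*: it acts on finitely many feature values, which it updates after each joint action. A feature may recall a recent action, or it may summarize the whole history, as a parity does. Their algorithm LCM learns to cooperate with such a teammate, provided it receives an ordered list that contains the right features.

That list is detailed knowledge of a stranger's design, and we would like to do without it. The obstacle is the combination lock. A teammate may cooperate only after a secret sequence of $q$ actions, and discard each wrong guess without a sign. It has $O(q)$ states, yet finding the sequence takes exponentially long.

The usual remedy in reinforcement learning is to assume that *all* states can be told apart by their behavior, and usually that the environment can be restarted [10, 14, 15]. This fits teammates poorly. A teammate may keep a count that rarely affects its actions, and we cannot make it start afresh.

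This paper shows that it is enough to observe what the teammate *discards*. For example, let a teammate have a counter and one of two moods. Each joint action permutes the counter values, in a way that may depend on the mood. The mood changes by an arbitrary rule. In one mood the teammate plays its first action with probability at least 0.6, and in the other with probability at most 0.4. The exact probabilities depend arbitrarily on the counter. This teammate is not reversible, and many of its states may be practically indistinguishable. But two states can merge only if their moods differ, and that suffices.

We present "Learning to Cooperate with Unknown features" (LCU) and prove the following.

1. *Targeted optimality without features or resets* (Theorem 3.3). Suppose the teammate is Markovian and its merging states are distinguishable. LCU then nearly attains the best return that an $H$-round strategy can guarantee from every state, in polynomially many rounds. The same holds for privately randomized teammates that are *retentive*. This class contains the multi-step revealing POMDPs, and also every POMDP whose states never merge, however weak its observations.
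2. *Safety* (Theorem 4.1). In a matrix game, LCU needs none of the numerical parameters and approaches at least the security value with any teammate.
3. *Limits* (Theorem 5.1). With $N$ states, a single unrestricted merging pair can force $2^{\Omega(\sqrt N)}$ rounds. With private randomization, $2^{\Omega(N^{1/3})}$ rounds can be needed even if all merging pairs are distinguishable.

Our polynomial has high degree, and we have not tried to optimize it.

Section 2 gives the definitions. Sections 3 and 4 present LCU, and Section 5 gives the lower bounds. Sections 6 and 7 discuss related and future work. The longer proofs are in the Appendix.

## 2. BACKGROUND AND CONCEPTS

In each round the learner plays $a\in A$, the teammate plays $b\in B$, and the team receives a known payoff $u(a,b)\in[0,1]$. The *return* is the average payoff. Logarithms are natural, and $e_s$ is the unit vector at $s$.

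A *teammate* $M$ has a finite state set $S$ and a nonnegative matrix $P_x$ for each joint action $x=(a,b)$. The entry $P_x(s',s)$ is the probability of playing $b$ and moving to $s'$, given $s$ and $a$. The learner sees only the joint actions.

In a matrix game moves are simultaneous, so the law of $b$ given $s$ does not depend on $a$. We use this only in Section 4. Section 3 therefore applies to POMDPs, with $b$ as the observation and reward.

The teammate is *Markovian* if each column of each $P_x$ has at most one nonzero entry. Its state is then determined by its start state and the history, and can be read as the joint value of its features.

For a history $h=x_1\cdots x_t$, put $P_h=P_{x_t}\cdots P_{x_1}$. We identify a learner's strategy $\sigma$ with the numbers $\sigma(h)$, the product of its action probabilities along $h$. Strategies of a given length form a polytope, and randomizing among them gives convex combinations.

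A *position* $X=(M,\beta)$ is a teammate together with a distribution of its current state. With $X(h)=\mathbf 1^\top P_h\beta$, the history $h$ has probability $\sigma(h)X(h)$. We write $V(\sigma;X)$ for the expected return, and
$$d_\sigma(X,X')=\tfrac12\sum_h\sigma(h)\,|X(h)-X'(h)|$$
for the total variation distance between complete histories. Both are linear in $\sigma$. In particular, the distance does not change if the learner's private coins are added to the history.

Our benchmark is
$$U_H(M)=\max_{\sigma\text{ of length }H}\ \min_{s\in S}V(\sigma;(M,e_s)).$$
Repeating a strategy shows that $U_{rH}\ge U_H$ for integers $r\ge1$. For Markovian teammates, not knowing the start state costs little.

**Lemma 2.1.** *Let $M$ be Markovian with at most $N$ states, and let $U_H^+=\min_s\max_\sigma V(\sigma;(M,e_s))$, over strategies of length $H$. Then $U_{rH}\ge U_H^+-\sqrt{N\log N/(2r)}$.*

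The benchmark of [3] is the optimal long-run return $U^*$. If $H$ is the $\epsilon$-return mixing time of an optimal policy, then $U_H^+\ge U^*-\epsilon$. Our guarantees thus give the same benchmark after a polynomial increase of $H$.

We now define the two kinds of teammate. Fix an integer $\ell\ge1$ and $\gamma\in(0,1]$. Distinct states $s,\tilde s$ *collide* if $P_x(s',s)>0$ and $P_x(s',\tilde s)>0$ for some $x$ and $s'$. They are *$(\ell,\gamma)$-distinguishable* if their histories under $\ell$ uniformly random learner actions are at total variation distance at least $\gamma$.

**Definition 1.** A Markovian teammate is *$(\ell,\gamma)$-audible* if every colliding pair is $(\ell,\gamma)$-distinguishable.

The teammate of the Introduction is $(1,0.2)$-audible. Counters and parities have no collisions, so they are audible under every policy. Any finite-state feature system that the learner does know can be included in the state, with its current value appended to $b$. States with different values then no longer collide.

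**Definition 2.** A teammate is *$(\ell,\gamma)$-retentive* if, for every $n\ge\ell$ and every $n$-round strategy $\sigma$ whose first $\ell$ actions are uniformly random,
$$\sum_{|h|=n}\sigma(h)\,\|P_hv\|_1\ \ge\ \gamma\|v\|_1\qquad\text{for all }v\in\mathbb R^S.\tag{1}$$

If $v$ is a difference of two state distributions, the left side measures how well they are told apart by the history *together with the final hidden state*. Revealing conditions [10] ask this of the history alone, so they imply (1). At the other extreme, a teammate without collisions satisfies (1) with $\gamma=1$, because each row of $P_h$ has at most one nonzero entry. An example is a teammate that keeps hidden counters, privately draws a plan for its next few actions, and drops each entry of the plan on playing it.

## 3. LCU

We first give the overall scheme. We then describe its two components, prediction and action selection.

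### 3.1 High level idea behind LCU

The inputs are a horizon $H$, numbers $\epsilon,\delta\in(0,1)$, a duration $T$ and a class $\mathcal C$. Until Section 4 we assume the following.

**Assumption 1.** *For known $N,\ell,\gamma$, the class $\mathcal C$ consists either of all $(\ell,\gamma)$-audible Markovian teammates with at most $N$ states, or of all $(\ell,\gamma)$-retentive teammates with at most $N$ states. The true teammate belongs to $\mathcal C$.*

A *position of $\mathcal C$* is a pair $(M,\beta)$ with $M\in\mathcal C$, where in the audible case $\beta$ is a point mass. Given the start state and the play so far, the true teammate is always in such a position.

Replacing $H$ by $\lceil\ell/\epsilon\rceil H$, we may assume $\ell\le\epsilon H$. Set
$$m=\left\lceil\frac{8|A|^4N^4H^4\log(N+1)}{\gamma^2\epsilon^5}\right\rceil,\quad n=m(H+\ell),\quad L=n+\ell,\quad \lambda=\frac{20|A|^2NH^3L^2}{\gamma\epsilon^3}.$$

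LCU plays $J=\lfloor T/L\rfloor$ phases of $L$ rounds, and plays any remaining rounds arbitrarily.

**Algorithm 1: LCU.** In each phase:

1. Form a predictor $Q$ for the next $L$ rounds.
2. Choose an $L$-round strategy $\rho$ such that
$$V(\rho;X)\ \ge\ U_H(M)-6\epsilon-\lambda\,d_\rho(X,Q)\quad\text{for every position }X=(M,\beta)\text{ of }\mathcal C.\tag{2}$$
3. Play $\rho$.

By (2), each phase either earns a good return or exposes an error in the predictor. This is the estimation-to-decisions scheme of Foster et al. [6]. The main work is to prove that Step 2 is always possible.

### 3.2 Prediction

Let $G=N|B|T$. Consider all $N$-state teammates, with all start states, in which each distribution over $(b,s')$ is proportional to a vector of integers from $\{1,\dots,G+1\}$. Let $Q_0(h)$ be the average of their likelihoods for $h$. After the past play $h_0$, LCU uses $Q(h)=Q_0(h_0h)/Q_0(h_0)$. Put
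$$\Lambda=1+\log N+N^2|A||B|\log(G+1).$$

**Lemma 3.1.** *Let $d_j=d_\rho(X,Q)$ for the strategy, true position and predictor of phase $j$. With probability at least $1-\delta/2$, we have $\sum_jd_j^2\le\Lambda+2\log(2/\delta)$.*

### 3.3 Action selection

By the minimax theorem, it suffices to satisfy (2) on average over a prior on positions. We cut the phase into $m$ blocks and choose a strategy for each block independently. Most blocks are greedy. The others follow part of the optimal strategy of a teammate drawn from the prior, and then act randomly.

The danger is that each candidate teammate has its own lock, which only its own optimal strategy opens. Three observations rule this out.

First, the teammate's final state holds at most $\log N$ nats. Given the later play, it therefore says almost nothing about a typical block.

Second, under either of our conditions, an earlier state can be estimated from the later play and the final state. By the first observation, the final state can be dropped from this estimate. It follows that if two candidates behave alike, then along the strategies we try, the state vector of one is nearly a *linear* function of the state vector of the other.

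Third, a linear relation in dimension $N$ that holds along a mixture of strategies also holds along a typical member of the mixture, at a cost of about $N$. This remains true when the relation depends on that member. Hence one candidate's optimal strategy also works for another.

Appendix C makes this precise.

**Lemma 3.2.** *For either class in Assumption 1 and every predictor $Q$, some strategy $\rho$ satisfies (2).*

Our main result follows.

**Theorem 3.3.** *There is a polynomial $T_0$ in $N,H,\ell,|A|,|B|,1/\gamma,1/\epsilon$ and $\log(1/\delta)$ with the following property. Under Assumption 1, for every $T\ge T_0$ and every start state, the return of LCU over $T$ rounds is at least $U_H(M)-9\epsilon$ with probability at least $1-\delta$.*

*Proof.* Since $\Lambda$ is logarithmic in $T$, a polynomial $T_0$ ensures that
$$J\ge(\lambda/\epsilon)^2\big(\Lambda+2\log(2/\delta)\big).$$
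By (2), phase $j$ has conditional expected return at least $U_H-6\epsilon-\lambda d_j$. By Lemma 3.1 and Cauchy–Schwarz, the average of $\lambda d_j$ is at most $\epsilon$, except with probability $\delta/2$. By Azuma's inequality, the realized average falls below the average conditional expectation by at most $\epsilon$, except with probability $\delta/2$. The remaining rounds cost at most $1/J\le\epsilon$. ∎

The proof uses (1) only for strategies of at most $L$ rounds. The theorem therefore also holds for the larger class of teammates that are retentive up to that horizon.

## 4. REMOVING DEPENDENCE ON THE PARAMETERS

We now assume simultaneous moves. Theorem 3.3 holds from every start state, so we can restart LCU with growing parameters, as is done for LCM in [3].

Run $\kappa=2,3,\dots$ uses $N=H=\ell=\kappa$, $\gamma=\epsilon=1/\kappa$ and $\delta=2^{-\kappa}$. It lasts $T_\kappa=(\kappa|A||B|)^c$ rounds, where the absolute integer constant $c$ is large enough for Theorem 3.3.

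### Achieving safety

Let $SV$ be the security value of the matrix game. If run $\kappa$ has return below $SV-9/\kappa$, the learner plays a maximin mixed action for the next $\kappa T_\kappa$ rounds.

**Theorem 4.1.** *This strategy, which is told only the game and which of the two conditions to target, has the following properties for all $H,\epsilon,\delta$.*

*(a) Suppose the teammate has at most $N$ states and meets that condition with parameters $(\ell,\gamma)$. With probability at least $1-\delta$, the return is at least $U_H-\epsilon$ at all times beyond a polynomial in the quantities of Theorem 3.3.*

*(b) For an arbitrary teammate, with probability at least $1-\delta$, the return is at least $SV-\epsilon$ at all times beyond a polynomial in $|A|,|B|,1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* At most $2\kappa^2T_\kappa$ rounds precede run $\kappa$. For $\kappa\ge3$, the length $T_\kappa$ is an $O(1/\kappa)$ fraction of the preceding rounds. So for any polynomial threshold $\kappa_0$, the rounds before run $\kappa_0$ and the rounds of the latest run cost at most $\epsilon/2$ after polynomial time.

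For (a), take
$$\kappa_0\ge\max\{N,\ \ell,\ 1/\gamma,\ 2(H+9)/\epsilon,\ \log_2(2/\delta)\}.$$
With probability at least $1-\delta$, every run $\kappa\ge\kappa_0$ has return at least $U_\kappa-9/\kappa$. Since $U_\kappa\ge SV$, none of these runs triggers the maximin action. Since $U_\kappa\ge U_H-H/\kappa$, each has return at least $U_H-\epsilon/2$.

For (b), credit each maximin round with payoff $SV$. A run together with its maximin period, if any, has credited return at least $SV-9/\kappa$. By Azuma's inequality and a union bound, with probability at least $1-\delta$ the total credit exceeds the total payoff by at most $\sqrt{2t\log(2t^2/\delta)}$ at every time $t$. Taking $\kappa_0\ge36/\epsilon$ completes the proof. ∎

## 5. LIMITS OF THE RESULT

One might hope that a few silent collisions would be affordable, or that Definition 1 would suffice for privately randomized teammates. Neither is true.

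**Theorem 5.1.** *Let $A=B=\{0,1\}$ and $u(a,b)=b$, and let $q$ be a positive multiple of 10. There are two families of teammates, each indexed by $z\in\{0,1\}^q$:*

*(a) Markovian teammates with $O(q^2)$ states and exactly one colliding pair;*

*(b) teammates with $O(q^3)$ states whose colliding pairs are all $(1,\frac1{2q})$-distinguishable.*

*In both, $U_H\ge3/4$ for some $H$ polynomial in $q$. Yet for uniformly random $z$, every learner has expected return at most $2/5+2T\,2^{-q/10}$ over $T$ rounds.*

Polynomial running time is also unlikely, even without collisions, by a variant of a construction of Kearns et al. [8]. Let the teammate repeatedly play $q$ fair bits, add a secret subset of them to a parity that is never cleared, and then play that parity flipped with probability $1/4$. Every joint action permutes its states.

Its play can be generated from noisy parity examples $(v_i,y_i)$ by presenting $v_i\oplus v_{i-1}$ and then $y_i$, with $v_0=0$. In the coordination game, the optimal return is $\frac12+\frac1{4(q+1)}$. If the labels are instead random, every strategy has expected return $\frac12$. An efficient learner would therefore distinguish noisy parities from random labels.

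## 6. RELATED WORK

The criteria of targeted optimality and safety come from Powers and Shoham [12]. Chakraborty and Stone [3] met them for Markovian teammates with listed features. State representation selection [11] also starts from a list, and its bounds are polynomial in the length of that list. The list of all $N$-state feature systems is exponentially long.

The closest classical work is that of Rivest and Schapire [13], who learn deterministic permutation automata without resets or a teacher. The insight that reversibility helps exploration is theirs. Freund et al. [7] learn to play against automata with random outputs when the cover time is small. Our teammates may be irreversible, may have exponential cover time under random play, and may randomize their states privately.

Markovian teammates are a form of regular decision process. Ronca and De Giacomo [14] and Ronca et al. [15] give PAC algorithms for these. They use restarts and require every pair of inequivalent states to be distinguishable. We need no restarts and constrain only colliding pairs. Their algorithms, unlike ours, are computationally efficient.

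For POMDPs, the main polynomial sample bounds are episodic. They assume revealing observations [10], a stable predictive representation [4], or access to the hidden states in hindsight [9]. Without resets, Even-Dar et al. [5] treat connected POMDPs but give no general polynomial bound. The regret bounds in [1, 19] assume full-rank observations and ergodicity. We know of no published polynomial bound under either Definition 1 or Definition 2.

Several of our tools are borrowed. The outer loop is from [6], and Lemma 3.1 is a standard bound for mixture predictors. The telescoping of operator errors follows analyses such as [10]. Lemma 2.1 and the comparison of two draws from a prior follow Russo and Van Roy [16]. Lemma C.1 is a time-reversed relative of the chain-rule argument of Sharan et al. [17], and a similar budget underlies the analysis of regular branching programs in [2]. The central new step is Lemma C.2, which turns this budget into a substitute for observability.

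## 7. CONCLUSION AND FUTURE WORK

For audible and retentive teammates, near-optimal cooperation can be learned in polynomially many rounds of a single interaction, with no list of features. Only discarded information has to be visible, and one silent collision can destroy the guarantee.

We leave open the optimal degree of the polynomial. It would also be useful to find one natural condition that contains both of ours, and to identify the subclasses that admit efficient algorithms.

## APPENDIX

### A. Proof of Lemma 2.1

By the minimax theorem, we may assume that the start state has a known prior. Before each of the $r$ stretches of $H$ rounds, draw $s$ from the posterior $w$ of the start state. Compute the current state that $s$ implies, and play its optimal $H$-round strategy.

Let $d_s$ be the distance, under that strategy, between the history given $s$ and the posterior mixture of histories. The stretch has expected return at least $U_H^+-\sum_sw(s)d_s$.

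By Pinsker's inequality, the stretch yields information $I\ge2\sum_sw(s)^2d_s^2$ about the start state. Here we keep only the terms in which the drawn state is the true one. Cauchy–Schwarz gives $\sum_sw(s)d_s\le\sqrt{NI/2}$. The expected values of $I$ sum to at most $\log N$, and Jensen's inequality finishes the proof. ∎

### B. Proof of Lemma 3.1

Pad the true teammate to $N$ states. Replace each probability $p$ by the weight $\lfloor Gp\rfloor+1$. After normalization, this is at least $p/(1+1/T)$. Thus, for the true initial position $X_0$,
$$Q_0(h)\ge \exp(-\Lambda)X_0(h)\qquad\text{whenever }|h|\le T.$$

Two distributions at total variation distance $d$ have Hellinger affinity at most $\sqrt{1-d^2}\le \exp(-d^2/2)$. Hence, if $h_j$ is the play through phase $j$,
$$\sqrt{Q_0(h_j)/X_0(h_j)}\ \exp\Big(\tfrac12\sum_{i\le j}d_i^2\Big)$$
is a nonnegative supermartingale starting at 1. Its final value is at most $2/\delta$ with probability at least $1-\delta/2$. Taking logarithms gives the claim. ∎

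### C. Proof of Lemma 3.2

Each constraint in (2) is affine in $\rho$, and the strategies form a compact convex set. By compactness and the minimax theorem, it suffices to satisfy (2) in expectation under an arbitrary finitely supported prior $w$ on positions of $\mathcal C$.

Fix $w$. Let $\sigma_M$ attain $U_H(M)$, and put $\bar\sigma=\mathbb E_w\sigma_M$.

#### C.1 The strategy

Let $\sigma$ be an $H$-round strategy, to be chosen shortly. Play $m$ blocks of $H+\ell$ rounds. Each block ignores the earlier play and independently draws a *type*:

- With probability $1-\epsilon$ it is *greedy*. It follows $\sigma$ for $H$ rounds and then acts uniformly.
- For each $t\in\{1,\dots,H\}$, with probability $p=\epsilon/H$ it is a *$t$-probe*. It follows $\bar\sigma$ for $t-1$ rounds and then acts uniformly.

Let $\mu_k^X$ be the state distribution at the start of block $k$, when play starts from $X$. It depends continuously on $\sigma$. Define
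$$\Psi(\sigma,\tau)=\mathbb E_{X=(M,\beta)\sim w}\ \frac1m\sum_{k=1}^mV\big(\tau;(M,\mu_k^X)\big).$$
This is continuous, and linear in $\tau$. By Kakutani's theorem, some $\sigma$ maximizes $\Psi(\sigma,\cdot)$. We use that $\sigma$, so that
$$\Psi(\sigma,\sigma)\ge\Psi(\sigma,\bar\sigma).\tag{3}$$

For $0\le r\le n$, let $\rho_r$ follow the blocks for $r$ rounds and then act uniformly until round $L$. Our strategy is
$$\rho=(1-\epsilon)\rho_n+\frac{\epsilon}{n+1}\sum_{r=0}^n\rho_r.$$
Count only the rounds in which $\rho_n$ follows $\sigma$ in a greedy block. Since $mH/L\ge1-2\epsilon$,
$$\mathbb E_wV(\rho;X)\ge(1-\epsilon)^2(1-2\epsilon)\Psi(\sigma,\sigma)\ge\Psi(\sigma,\sigma)-4\epsilon.\tag{4}$$
It remains to bound $\Psi(\sigma,\bar\sigma)$ from below.

#### C.2 The final state can be dropped

Fix two positions $X=(M,\beta)$ and $X'=(M',\beta')$ of $\mathcal C$. By linearity of the distance,
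$$\eta:=\max_{0\le r\le n}d_{\rho_r}(X,X')\le(L/\epsilon)\,d_\rho(X,X').\tag{5}$$

Random variables below refer to play under $\rho_n$. For given $k$ and $t$, let $E$ be the event that block $k$ is a $t$-probe. Let $\mathbf h$ be the first $t$ joint actions of that block. For a random vector $R$, define
$$[R]_X(h)=\mathbb E_X\big[\mathbf 1\{\mathbf h=h\}R\mid E\big],\qquad \|[R]_X\|=\sum_h\|[R]_X(h)\|_1.$$
The event $E$ has probability $p$ from every position. So if $R$ depends only on the types and the history, and $\|R\|_1\le\Gamma$, then
$$\|[R]_X-[R]_{X'}\|\le2\Gamma\eta/p.\tag{6}$$

**Lemma C.1.** *Fix the position from which play starts. Let $Y_k$ be a finite-valued record that includes the type and joint actions of block $k$. Let $W$ be a random variable with at most $N+1$ values. For each $k,t$, let $F$ consist of $Y_{k+1},\dots,Y_m$ and some function of $Y_k$. Then there are numbers $\xi_{k,t}\ge0$ with*
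$$\frac1m\sum_{k,t}\xi_{k,t}\le H\sqrt{\frac{2\log(N+1)}{\epsilon m}}$$
*and the following property. If $\|g(F,W)\|_1\le\Gamma$ for all arguments and $\bar g(F)=\mathbb E[g\mid F,E]$, then $\|[g]-[\bar g]\|\le\Gamma\xi_{k,t}$.*

*Proof.* Put $I_{k,t}=I(\mathbf h;W\mid F,E)$ and $\xi_{k,t}=\sqrt{2I_{k,t}}$. Conditioning on the type of block $k$ and applying the chain rule gives
$$I(Y_k;W\mid Y_{k+1},\dots,Y_m)\ge p\sum_tI_{k,t}.$$
The left sides sum over $k$ to $I(Y_1,\dots,Y_m;W)\le\log(N+1)$. Cauchy–Schwarz now gives the first claim.

Given $E$, compare the law of $(\mathbf h,F,W)$ with the law in which $W$ is redrawn given $F$ alone. Their relative entropy is $I_{k,t}$, so their $\ell_1$ distance is at most $\xi_{k,t}$. The expectation of $\mathbf 1\{\mathbf h=h\}g$ is $[g](h)$ under the first law and $[\bar g](h)$ under the second. ∎

#### C.3 Similar teammates are linearly related

For block $k$, write $\alpha(h)=P_h\mu_k^X$ and $\alpha'(h)=P'_h\mu_k^{X'}$, where $P'$ belongs to $M'$. The first $t$ rounds of a $t$-probe follow the strategy $\pi_t(hx)=\bar\sigma(h)/|A|$, where $|h|=t-1$.

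**Lemma C.2.** *There are matrices $K_{k,t}$, whose columns sum to 1, such that the errors*
$$\zeta_{k,t}=\sum_{|h|=t}\pi_t(h)\,\|\alpha'(h)-K_{k,t}\,\alpha(h)\|_1$$
*satisfy*
$$\frac1m\sum_{k,t}\zeta_{k,t}\le\frac{2NH}{\gamma}\sqrt{\frac{2\log(N+1)}{\epsilon m}}+\frac{10LH^2}{\gamma\epsilon}\,\eta.\tag{7}$$

*Proof.* It suffices to prove
$$\zeta_{k,t}\le(2N/\gamma)\,\xi_{k,t}+10L\eta/(\gamma p),\tag{8}$$
with $\xi_{k,t}$ from Lemma C.1. Let $Z$ and $Z'$ be the states of $M$ and $M'$ after round $t$ of block $k$. Let $W$ be the state of $M'$ after round $n$. Types are independent of the earlier play, so
$$[e_Z]_X=\pi_t\alpha,\qquad[e_{Z'}]_{X'}=\pi_t\alpha'.$$

*Retentive case.* Let $Y_k$ be the type and joint actions of block $k$. Let $F$ consist of the joint actions after round $t$ of that block, together with $Y_{k+1},\dots,Y_m$.

Given $E$, the strategy that generates $F$ does not depend on $\mathbf h$, and it begins with at least $\ell$ uniform actions. Let $\Phi$ be the linear map that sends a distribution of $Z'$ to the resulting distribution of $(F,W)$. By (1), $\|\Phi v\|_1\ge\gamma\|v\|_1$.

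Each functional $\Phi v\mapsto v_s$ thus has norm at most $1/\gamma$. By the Hahn–Banach theorem, it is represented by a function $g_s(F,W)$ bounded by $1/\gamma$. The vector $g=(g_s)_s$ satisfies
$$\mathbb E_{X'}[g\mid\mathbf h,Z',E]=e_{Z'}.$$
Replace one coordinate of $g$ by 1 minus the sum of the others. The identity still holds, and now $\mathbf 1^\top g=1$ and $\|g\|_1\le2N/\gamma$.

Apply Lemma C.1 to play from $X'$. On values of $F$ that are impossible there, let $\bar g$ be any $e_s$. Define column $s$ of $K_{k,t}$ as the expectation of $\bar g(F)$ when $F$ is generated by $M$ from $Z=s$. Then $[\bar g]_X=\pi_tK_{k,t}\alpha$, while $[g]_{X'}=\pi_t\alpha'$. By Lemma C.1 and (6),
$$\zeta_{k,t}\le\|[g]_{X'}-[\bar g]_{X'}\|+\|[\bar g]_{X'}-[\bar g]_X\|\le\frac{2N}\gamma\Big(\xi_{k,t}+\frac{2\eta}p\Big).$$
Since $N\le L$, this gives (8).

*Audible case.* Both positions are point masses, so the states $S_r$ and $S'_r$ after $r$ rounds are functions of the history. Generate the play from $X$. If the history is impossible from $X'$, put $S'_r=\bot$, with $e_\bot=0$. Then $W=S'_n$ has at most $N+1$ values.

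Let $\theta(s,s')$ be the distance between $(M,e_s)$ and $(M',e_{s'})$ under $\ell$ uniform actions, with $\theta(s,\bot)=1$. For two joint laws at distance $d$, the triangle inequality shows that their conditional laws given the first component have expected distance at most $2d$. This includes the convention that an undefined conditional law is at distance 1. Applied to $\rho_r$, it gives $\mathbb E_X\theta(S_r,S'_r)\le2\eta$.

Call the play *good* if $\theta(S_r,S'_r)<\gamma/2$ for all $0\le r\le n$. By Markov's inequality and a union bound, the play is good except with probability $4L\eta/\gamma$.

In a good play, $S'_r$ is determined by $S_r$, the next joint action $x$, and $S'_{r+1}$. It is the unique state $s'$ with $\theta(S_r,s')<\gamma/2$ and $P'_x(S'_{r+1},s')>0$. Indeed, two such states would collide and be at distance less than $\gamma$, contrary to audibility.

Let $Y_k$ record the type, the joint actions and the states of $M$ in block $k$. Let $F$ consist of $Z$, the joint actions after round $t$ of that block, and $Y_{k+1},\dots,Y_m$. Then $F$ determines all later states of $M$. Working backward from $W$, we obtain a function $\psi(F,W)$ that equals $Z'$ in every good play. Where this reconstruction fails, let $\psi$ be an arbitrary state of $M'$.

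Put $g=e_{\psi(F,W)}$ and apply Lemma C.1 to play from $X$. Let column $s$ of $K_{k,t}$ be $\mathbb E_X[\bar g\mid Z=s,E]$, or any distribution if this event is impossible. Given $Z$ and $E$, the variable $F$ is independent of $\mathbf h$. So again $[\bar g]_X=\pi_tK_{k,t}\alpha$. Therefore
$$\begin{aligned}\zeta_{k,t}&\le\|[e_{Z'}]_{X'}-[e_{Z'}]_X\|+\|[e_{Z'}]_X-[g]_X\|+\|[g]_X-[\bar g]_X\|\\&\le\frac{2\eta}p+\frac{8L\eta}{\gamma p}+\xi_{k,t},\end{aligned}$$
which gives (8). ∎

#### C.4 From the mixture to one strategy

Fix $X$ and $k$. For an $H$-round strategy $\tau$ and $1\le t\le H$, define a seminorm on $\mathbb R^S$ by
$$\|y\|_{\tau,t}=\sum_{|h|=t-1}\tau(h)\,|y^\top\alpha(h)|.$$
It is linear in $\tau$, so $\|y\|_{\bar\sigma,t}=\mathbb E_{X'\sim w}\|y\|_{\sigma_{M'},t}$. In particular, for $X'$ in the support of $w$, the seminorm for $\sigma_{M'}$ vanishes on the kernel of the seminorm for $\bar\sigma$.

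On the quotient by this kernel, take an Auerbach basis $(y_i)$. It has at most $N$ vectors, each of norm 1, and every $y$ has coordinates of magnitude at most $\|y\|_{\bar\sigma,t}$. Hence
$$\|y\|_{\sigma_{M'},t}\le C_t(X')\,\|y\|_{\bar\sigma,t}\quad\text{for all }y,\qquad C_t(X')=\sum_i\|y_i\|_{\sigma_{M'},t}.\tag{9}$$
The basis does not depend on $X'$. So $C=\sum_tC_t$ satisfies $\mathbb E_{X'}C\le NH$.

**Lemma C.3.** *For $X'$ in the support of $w$,*
$$V\big(\sigma_{M'};(M,\mu_k^X)\big)\ge U_H(M')-|A|^2\,C\sum_t\zeta_{k,t}.$$

*Proof.* Drop the index $k$ from $K$ and $\zeta$, and write $\tau=\sigma_{M'}$. Put $K_0=\mu_k^{X'}\mathbf 1^\top$ and $\zeta_0=0$. Define
$$\Delta_t(h)=\alpha'(h)-K_t\alpha(h),\qquad D_{t,x}=P'_xK_{t-1}-K_tP_x.$$
Then $\Delta_0=0$, and for $|h|=t-1$,
$$\Delta_t(hx)=P'_x\Delta_{t-1}(h)+D_{t,x}\alpha(h).\tag{10}$$
For each action $a$ we have $\sum_b\|P'_{(a,b)}v\|_1\le\|v\|_1$. Also $\tau(hx)\le\tau(h)$. Iterating (10) therefore gives
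$$\sum_{|h|=H}\tau(h)\|\Delta_H(h)\|_1\le\sum_{t=1}^H\ \sum_{|h|=t-1}\tau(h)\sum_x\|D_{t,x}\alpha(h)\|_1.\tag{11}$$

Applying (9) to each row of each $D_{t,x}$ lets us replace $\tau$ by $C_t\bar\sigma$ in term $t$. For $|h|=t-1\ge1$ we have $\bar\sigma(h)\le|A|\pi_{t-1}(h)$. So (10), solved for its last term, gives
$$\sum_{|h|=t-1}\bar\sigma(h)\sum_x\|D_{t,x}\alpha(h)\|_1\le|A|\zeta_t+|A|^2\zeta_{t-1}.$$
Thus (11) is at most $2|A|^2C\sum_t\zeta_t$.

The columns of $K_H$ sum to 1, so $|\mathbf 1^\top\alpha'(h)-\mathbf 1^\top\alpha(h)|\le\|\Delta_H(h)\|_1$. The positions $(M,\mu_k^X)$ and $(M',\mu_k^{X'})$ are therefore within distance $|A|^2C\sum_t\zeta_t$ under $\tau$. From the second position, $\tau$ earns at least $U_H(M')$. ∎

#### C.5 Completing the proof

Draw $X$ and $X'$ independently from $w$, and draw $k$ uniformly. The left side of Lemma C.3 then has expectation $\Psi(\sigma,\bar\sigma)$. The event $C>NH/\epsilon$ has probability at most $\epsilon$, and on it the loss is at most 1. Hence
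$$\Psi(\sigma,\bar\sigma)\ge\mathbb E_wU_H-\epsilon-\frac{|A|^2NH}{\epsilon}\ \mathbb E\sum_t\zeta_{k,t}.$$

Now insert (7). By the choice of $m$, its first term contributes at most $\epsilon$. By (5) and the triangle inequality, $\mathbb E\eta\le(2L/\epsilon)\,\mathbb E_wd_\rho(X,Q)$. So its second term contributes at most $\lambda\,\mathbb E_wd_\rho(X,Q)$. Together with (3) and (4), this gives
$$\mathbb E_wV(\rho;X)\ge\mathbb E_wU_H-6\epsilon-\lambda\,\mathbb E_wd_\rho(X,Q),$$
as required. ∎

### D. Proof of Theorem 5.1

In both families there is a *goal* state, which plays 1 forever and is entered on a round in which the teammate plays 0.

**(a)** There are idle states $(0,j)$ for $0\le j<q$, and test states $(t,j)$ for $1\le t\le q+1$ and $0\le j\le q$. We call $j$ the *level*.

- From $(0,j)$, with probability $1/(2q)$ the teammate plays 1 and moves to $(1,j)$. Otherwise it plays 0 and moves to $(0,\max\{j-1,0\})$.
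- From $(t,j)$ with $1\le t\le q$, it plays 0 and increments $t$. If $a=z_t$, it also exchanges the levels $t-1$ and $t$.
- From $(q+1,j)$ with $j<q$, it plays 1 and moves to $(0,j)$. From $(q+1,q)$ it enters the goal.

The only colliding pair is $(0,0),(0,1)$. Play starts at $(0,0)$.

Call an idle period *long* if it contains at least $q$ zeros. This has probability at least $1/2$, and it leaves the level at 0. From level 0, playing $z$ in a test leads to the goal. An informed player thus reaches the goal in $O(q)$ expected rounds from every state. Lemma 2.1 gives $U_H\ge3/4$ for a polynomial $H$.

Couple the teammate with a dummy that tracks only $t$ and always returns to idling. The two plays agree until level $q$ is reached, and the play with the dummy is independent of $z$.

Group the tests into *bursts*, separated by long idle periods. Each burst starts at level 0. The probability that some burst within $T$ rounds has more than $q/10$ tests is at most $T2^{-q/10}$.

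Suppose a burst with at most $q/10$ tests reaches level $q$. Let $i_t$ be the test in which it first reaches level $t$. Then $i_1\le\dots\le i_q$, and action $t$ of test $i_t$ equals $z_t$. The number of such index sequences is at most
$$\binom{q+q/10}{q/10}\le(11e)^{q/10}\le2^{q/2}.$$
Given the play with the dummy, each sequence matches $z$ with probability $2^{-q}$. So the goal is reached with probability at most $2T2^{-q/10}$. Outside the goal, the expected number of ones is at most $T/q$. This proves the bound.

**(b)** The teammate repeats a cycle of $3q+1$ rounds. For $q$ rounds it plays 0, compares the learner's actions with $z$, and records the position $y$ of the first mismatch, modulo $q$. If there is no mismatch, it enters the goal. Otherwise it repeats the following two rounds $q$ times.

- It plays 0, privately draws a uniform $r\in\{0,\dots,q-1\}$, stores $r$, and replaces $y$ by $y+r\bmod q$.
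- It plays 1 with probability $\frac14+\frac r{2q}$ and forgets $r$.

Finally it plays 1 with probability $\frac14+\frac y{2q}$, forgets $y$, and starts again.

Collisions occur only in the forgetting rounds. There, the colliding states have action probabilities that differ by at least $1/(2q)$.

A player who knows $z$ can repeatedly wait a uniform number of rounds in $\{0,\dots,3q\}$ and then play $z$. This reaches the goal in $O(q^2)$ expected rounds from every state, so $U_H\ge3/4$ for a polynomial $H$.

A bit with mean $\frac14+\frac r{2q}$ can be generated by using a fair coin with probability $1/2$, and a coin with mean $r/q$ otherwise. If the fair coin is used in any of the $q$ repetitions, the final $y$ is uniform and independent of the earlier outputs. So the outputs after a failed guess are within total variation distance $2^{-q}$ of a fixed law.

Couple the teammate with a dummy that rejects every guess and uses this fixed law. Each guess made against the dummy equals $z$ with probability $2^{-q}$. The goal is therefore reached with probability at most $2T2^{-q}$. Outside the goal, ones occur only in forgetting rounds, which make up at most $(q+1)/(3q+1)\le2/5$ of any initial stretch of play. ∎
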